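# A Worst-Case Coupling Approach for the Sample Complexity of Multivariate Linear Regression under the Column Matrix Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many more samples a robust regression model needs with $K$ responses than with one. The model is the Wasserstein *Distributionally Robust Optimization (DRO)* relaxation of Chen and Paschalidis, which penalizes the column matrix norm of the coefficients. For every submodular transport norm, including all weighted $\ell_r$ norms, a factor $O(\log K)$ suffices, whatever the number of predictors. In the Euclidean case the resulting rate is minimax optimal, whereas existing vector contraction inequalities give a factor of order at least $K$. For general absolute norms the worst-case factor is $K$, up to one logarithm. The main tool is a contraction inequality that bounds the Rademacher complexity by a worst-case expectation over distributions with given marginals.**

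## I. INTRODUCTION

This paper concerns the number of samples needed to regress $K$ responses $\mathbf y$ on common predictors $\mathbf x\in\mathbb R^p$. Write $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^d$ and $\tilde{\mathbf B}=(-\mathbf B',\mathbf I_K)$, so that the loss of a coefficient matrix $\mathbf B$ is $\|\mathbf y-\mathbf B'\mathbf x\|_1=\|\tilde{\mathbf B}\mathbf z\|_1$. Chen and Paschalidis [1] minimize the worst expected loss over a Wasserstein ball, allowing any absolute norm $\|\cdot\|$ as the transport cost. They relax this problem to

$$\inf_{\mathbf B}\ \frac1N\sum_{i=1}^N\|\tilde{\mathbf B}\mathbf z_i\|_1+\epsilon\|\tilde{\mathbf B}\|_{\rm col}.\tag{1}$$

Here the *column matrix norm* of a matrix $\mathbf A$ with rows $\mathbf a_1,\dots,\mathbf a_K$ is

$$\|\mathbf A\|_{\rm col}\triangleq\|\mathbf v(\mathbf A)\|_*,\qquad \mathbf v(\mathbf A)\triangleq\sum_{k=1}^K|\mathbf a_k|.$$

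The formulation was extended to other losses in [2]. In the Euclidean case the norm is that of the exclusive lasso [3].

Fix the transport norm and a bound on the penalty. By what factor must the sample size grow, from one response to $K$, for the training loss to remain a uniformly accurate estimate of the expected loss? We call this factor the *multiplier*. Lemma III.1 and Theorem III.3 of [1] state bounds with no dependence on $K$, but these do not hold (Remark 4.1).

One class of methods for multiple outputs rests on the vector contraction inequality of Maurer [4]; see also [5]. The $\ell_1$ loss has Euclidean Lipschitz constant $\sqrt K$, so this route gives a multiplier of order at least $K$. Treating the rows separately gives $K$ for the Euclidean norm and $K^2$ in general. Another class of methods exploits $\ell_\infty$-Lipschitz losses [6, 7, 8], but here that constant is $K$. Strong convexity of mixed norms [9] gives logarithmic bounds for linear functionals of $\mathbf A$, and hence for mirror descent. It does not give uniform bounds for the nonlinear loss in (1).

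We prove the following.

1) For every submodular norm, $K$ responses with $N$ samples are no more complex, up to a factor 5, than one response with about $N/\log K$ samples.
2) For the Euclidean norm the rate is $\sqrt{\log K/N}$, and no estimator improves on it.
3) Over all absolute norms, the largest multiplier is $\Theta(\log d)$ when $K\le d\le K2^K$. For larger $d$ it lies between $cK$ and $CK\log K$.

The upper bounds cover every loss that is a sum of Lipschitz functions of the individual outputs, convex or not. To our knowledge, no dimension-free uniform bound with subpolynomial dependence on $K$ had been proved for this class.

Section II proves the contraction inequality. Section III derives the upper bounds, Section IV the lower bounds, and Section V concludes.

**Notational conventions:** A prime denotes transposition and $\|\cdot\|_*$ the dual norm. Absolute values, products $\circ$, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. A norm is *absolute* if $\|\mathbf z\|=\||\mathbf z|\|$. Such a norm and its dual are monotone on $\mathbb R_+^d$. All transport norms below are absolute. The $\sigma_i$ are independent uniform signs, and $c,C$ are positive universal constants. Logarithms are natural, and $L\triangleq\lceil\log(8K)\rceil$.

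## II. FORMULATION

### A. The Multiplier

Let $\mathcal A=\{\mathbf A\in\mathbb R^{K\times d}:\|\mathbf A\|_{\rm col}\le1\}$.

**Definition 1.** *The worst-case Rademacher complexity with $K$ responses is*

$$\rho_K(N)\triangleq\sup\ \frac1N\,\mathbb E\sup_{\mathbf A\in\mathcal A}\sum_{i=1}^N\sigma_i\sum_{k=1}^K\phi_{ik}(\mathbf a_k'\mathbf z_i),$$

*where the outer supremum is over $\|\mathbf z_i\|\le1$ and 1-Lipschitz $\phi_{ik}:\mathbb R\to\mathbb R$. With $C_K\triangleq\sup_N\sqrt N\rho_K(N)$, the multiplier is $\mu_K\triangleq(C_K/C_1)^2$.*

Thus $(C_K/t)^2$ samples guarantee complexity at most $t$. The loss in (1) corresponds to $\phi_{ik}=|\cdot|$, and all our lower bounds use this choice.

We use three published inequalities. In the first two, the functions are continuous on a compact subset of a Euclidean space.

*Scalar contraction* [10]. For any offset $f_0$ and 1-Lipschitz $\phi_i$,

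$$\mathbb E\sup_t\Big[f_0(t)+\sum_i\sigma_i\phi_i(f_i(t))\Big]\le\mathbb E\sup_t\Big[f_0(t)+\sum_i\sigma_if_i(t)\Big].\tag{2}$$

*Vector contraction* [4, Theorem 3]. If $|h_i(t)-h_i(\bar t)|^2\le\sum_l(f_{il}(t)-f_{il}(\bar t))^2$ for all $i,t,\bar t$, then

$$\mathbb E\sup_t\sum_i\sigma_ih_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,l}\sigma_{il}f_{il}(t).\tag{3}$$

*Khintchine's inequality* [11]. For every real vector $\boldsymbol\zeta$,

$$\|\boldsymbol\zeta\|_2\le\sqrt2\,\mathbb E\Big|\sum_i\sigma_i\zeta_i\Big|.\tag{4}$$

By (2), $N\rho_1(N)=\sup_{\|\mathbf z_i\|\le1}\mathbb E\|\sum_i\sigma_i\mathbf z_i\|$. The function $\rho_1$ is nonincreasing, because an average of $N$ vectors is the mean of its averages over subsets of any fixed size. Adding zero rows shows that $\rho_K$ is nondecreasing in $K$, so $\mu_K\ge1$.

### B. A Distributionally Robust Perspective on Contraction

Fix $\mathbf z_1,\dots,\mathbf z_N$ and let $\mathbf G=\sum_i\sigma_i\mathbf z_i$. Define the upper quantile functions

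$$q_j(u)\triangleq\min\{t\ge0:\mathbb P(|G_j|>t)\le u\},\qquad u\in[0,1].$$

If $U$ is uniform on $[0,1]$, then $q_j(U)$ has the law of $|G_j|$, while $q_j(U/K)$ is drawn from the top $1/K$ fraction of that law. The next theorem says that $K$ responses cost only this shift of quantiles, provided that an adversary chooses the dependence between coordinates.

**Theorem II.1.** *For every absolute norm and all 1-Lipschitz $\phi_{ik}$,*

$$\mathbb E\sup_{\mathbf A\in\mathcal A}\sum_i\sigma_i\sum_k\phi_{ik}(\mathbf a_k'\mathbf z_i)\le\sup_{\mathbf U}\ \mathbb E\big\|\big(q_1(U_1/K),\dots,q_d(U_d/K)\big)\big\|,$$

*where $\mathbf U$ ranges over all random vectors whose marginals are uniform on $[0,1]$.*

*Proof.* Put $\Phi_k(\mathbf a)=\sum_i\sigma_i\phi_{ik}(\mathbf a'\mathbf z_i)$. Choose a maximizer $\mathbf A$ for each sign vector, and let $\mathbf v=\mathbf v(\mathbf A)$. We separate the rows of $\mathbf A$ with a deterministic penalty built from the law of $\mathbf v$. For $x\ge0$, set

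$$\psi_j(x)=\int_0^xq_j\big(\mathbb P(v_j>t)/K\big)\,dt,\qquad\psi_j^*(y)=\sup_{x\ge0}\,[xy-\psi_j(x)].$$

The integrand is nondecreasing, so $\psi_j$ is convex. Since $\psi_j(0)=0$, it is also superadditive, and therefore

$$\sum_k\psi_j(|a_{kj}|)\le\psi_j(v_j).\tag{5}$$

The integrand is at least $q_j(1/K)$, and it equals $q_j(0)=\max|G_j|$ for large $t$. Hence $\psi_j^*$ vanishes on $[0,q_j(1/K)]$ and is finite on $[0,q_j(0)]$.

Each row of $\mathbf A$ lies in the dual unit ball, and (2) gives

$$\mathbb E\sup_{\|\mathbf a\|_*\le1}\Big[\Phi_k(\mathbf a)-\sum_j\psi_j(|a_j|)\Big]\le\mathbb E\sup_{\|\mathbf a\|_*\le1}\Big[\mathbf G'\mathbf a-\sum_j\psi_j(|a_j|)\Big]\le\sum_j\mathbb E\psi_j^*(|G_j|).$$

Summing over $k$ and using (5),

$$\mathbb E\sum_k\Phi_k(\mathbf a_k)\le\sum_j\Big[\mathbb E\psi_j(v_j)+K\,\mathbb E\psi_j^*(|G_j|)\Big].\tag{6}$$

We now choose the coupling. Let $W$ be an independent uniform variable. On the event $\{v_j=x\}$, set $U_j=\mathbb P(v_j>x)+W\,\mathbb P(v_j=x)$. Then $U_j$ is uniform. With $\xi_j=q_j(U_j/K)$,

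$$K\,\mathbb E\psi_j^*(|G_j|)=K\int_0^{1/K}\psi_j^*(q_j(u))\,du=\mathbb E\psi_j^*(\xi_j).$$

On $\{v_j=x\}$ we have $\mathbb P(v_j>t)\ge U_j$ for $t<x$, and $\mathbb P(v_j>t)\le U_j$ for $t\ge x$. The slope of $\psi_j$ is therefore at most $\xi_j$ to the left of $v_j$, and at least $\xi_j$ to its right. Consequently $\psi_j(v_j)+\psi_j^*(\xi_j)=v_j\xi_j$. The right side of (6) thus equals $\mathbb E\,\mathbf v'\boldsymbol\xi$, which is at most $\mathbb E\|\boldsymbol\xi\|$. □

**Corollary II.2.** *For the Euclidean norm in any dimension,*

$$\rho_K(N)\le\sqrt{2\log(2eK)/N}.$$

*For every absolute norm on $\mathbb R^d$, $\rho_K(N)\le2\sqrt{\log(2eKd)}\,\rho_1(N)$.*

*Proof.* Let $S_j^2=\sum_iz_{ij}^2$. Hoeffding's inequality gives $\xi_j^2\le2S_j^2\log(2K/U_j)$. In the Euclidean case $\sum_jS_j^2\le N$, so $\mathbb E\|\boldsymbol\xi\|_2^2\le2N\log(2eK)$.

In general, a union bound gives $\mathbb E\max_j\log(1/U_j)\le1+\log d$. Hence $\mathbb E\|\boldsymbol\xi\|\le\|\mathbf S\|\sqrt{2\log(2eKd)}$. By (4) and Jensen's inequality, $\|\mathbf S\|\le\sqrt2\,\mathbb E\|\mathbf G\|$. □

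## III. PREDICTIVE PERFORMANCE

In this section we remove the dimension from the comparison between $K$ responses and one, and then bound the out-of-sample loss. The first step uses the functional by which Montgomery-Smith [12] described the tails of Rademacher sums.

**Lemma III.1.** *Let $\|\mathbf z_i\|\le1$ for $i\le N$. There is $\boldsymbol\lambda\in\mathbb R_+^d$ with $\|\boldsymbol\lambda\|\le2\sqrt2\,N\rho_1(\lceil N/L\rceil)$ such that, for all $j$ and all fixed signs $w_{ik}$,*

$$\mathbb P(|G_j|>\lambda_j)\le\frac1{4K},\qquad\mathbb E\max_{k\le K}\Big|\sum_i\sigma_iw_{ik}z_{ij}\Big|\le\lambda_j.$$

*Proof.* Fix $j$ and let $\boldsymbol\zeta=(z_{1j},\dots,z_{Nj})$. By duality,

$$\kappa_j\triangleq\min_{\mathbf b+\mathbf c=\boldsymbol\zeta}\big(\|\mathbf b\|_1+\sqrt L\|\mathbf c\|_2\big)=\max\{\mathbf m'|\boldsymbol\zeta|:\ 0\le m_i\le1,\ \|\mathbf m\|_2^2\le L\}.$$

Set $\lambda_j=\sqrt2\kappa_j$. The part $\mathbf b$ contributes at most $\|\mathbf b\|_1$ to any signed sum. Applying Hoeffding's inequality and the subgaussian maximal inequality to $\mathbf c$ gives the two asserted inequalities.

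To bound the norm, take a maximizing $\mathbf m$, and let $I$ be a uniformly random set of $n=\lceil N/L\rceil$ indices. Since $L(n-1)\le N-1$, we have $\mathbb E[\|\mathbf m_I\|_2^2\mid i\in I]\le2$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\|\boldsymbol\zeta_I\|_2\ge\frac nN\sum_{i:m_i>0}m_i|\zeta_i|\ \mathbb E\big[\|\mathbf m_I\|_2^{-1}\,\big|\,i\in I\big]\ge\frac{n\kappa_j}{\sqrt2N}.$$

By (4), $\kappa_j\le(2N/n)\,\mathbb E|\sum_{i\in I}\sigma_iz_{ij}|$ for every $j$. Taking norms yields $\|\boldsymbol\kappa\|\le2N\rho_1(n)$. □

Following [13], an absolute norm is *submodular* if

$$\|\mathbf u\vee\mathbf w\|+\|\mathbf u\wedge\mathbf w\|\le\|\mathbf u\|+\|\mathbf w\|\qquad\text{for all }\mathbf u,\mathbf w\ge\mathbf0.$$

Examples are weighted $\ell_r$ norms with $1\le r\le\infty$, ordered weighted $\ell_1$ norms, and sums of such norms over possibly overlapping groups [13]. Submodularity keeps the worst coupling within a constant of the independent one. This is the *price of correlations* bound of Agrawal, Ding, Saberi and Ye [14], and we include a short proof of the form we need.

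**Theorem III.2.** *For every submodular norm and all $K,N$,*

$$\rho_K(N)\le5\,\rho_1(\lceil N/L\rceil).$$

*In particular, $\mu_K\le25L$.*

*Proof.* We first recall Kahane's argument [15] for the inequality

$$\mathbb P(|G_j|>t_1+t_2)\le4\,\mathbb P(|G_j|>t_1)\,\mathbb P(|G_j|>t_2),\qquad t_1,t_2\ge0.$$

Let $\tau$ be the first index at which a partial sum of $G_j$ exceeds $t_1$ in absolute value. If $|G_j|>t_1+t_2$, then $\tau\le N$ and $|\sum_{i\ge\tau}\sigma_iz_{ij}|>t_2$. By symmetry, $|\sum_{i\ge l}\sigma_iz_{ij}|$ is independent of $(\sigma_1,\dots,\sigma_l)$. Conditioning on $\tau=l$ and applying Lévy's inequality to both factors proves the claim.

Taking $t_1=\lambda_j$ and $t_2=q_j(u)$ gives $q_j(u/K)\le\lambda_j+q_j(u)$. The bound of Theorem II.1 is therefore at most $\|\boldsymbol\lambda\|+\sup\mathbb E\|\boldsymbol\eta\|$, where the supremum is over vectors $\boldsymbol\eta$ with the same marginals as $|\mathbf G|$.

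Let $\tilde{\boldsymbol\eta}$ be independent of $\boldsymbol\eta$, with these marginals and independent coordinates. Write $\tilde{\boldsymbol\eta}_{<j}$ for this vector with coordinates $j,\dots,d$ set to zero. By submodularity and monotonicity, the increment $\|\mathbf u\vee\mathbf w\|-\|\mathbf u\|$ is nonincreasing in $\mathbf u\ge\mathbf 0$. Inserting the coordinates of $\boldsymbol\eta$ one at a time,

$$\|\boldsymbol\eta\|\le\|\tilde{\boldsymbol\eta}\vee\boldsymbol\eta\|\le\|\tilde{\boldsymbol\eta}\|+\sum_j\big(\|\tilde{\boldsymbol\eta}_{<j}+\eta_j\mathbf e_j\|-\|\tilde{\boldsymbol\eta}_{<j}\|\big).$$

In expectation we may replace $\eta_j$ by $\tilde\eta_j$, and the sum then telescopes. Thus $\mathbb E\|\boldsymbol\eta\|\le2\mathbb E\|\tilde{\boldsymbol\eta}\|$.

Finally, realize $\tilde\eta_j$ as $|\sum_i\sigma_is_{ij}z_{ij}|$ with independent uniform signs $s_{ij}$. Given these signs, the vectors $(s_{ij}z_{ij})_j$ lie in the unit ball, so $\mathbb E\|\tilde{\boldsymbol\eta}\|\le N\rho_1(N)$. The result follows from $2+2\sqrt2<5$. □

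For a general absolute norm the worst coupling can be far more costly than the independent one, so a different argument is needed. We let each coordinate select its best response on a random half of the sample, and evaluate the selection on the other half.

**Lemma III.3.** *For every absolute norm, all $\|\mathbf z_i\|\le1$ and all signs $w_{ik}$,*

$$\mathbb E\Big\|\max_{k\le K}\Big|\sum_{i=1}^N\sigma_iw_{ik}\mathbf z_i\Big|\Big\|\le10.5\,N\rho_1(\lceil N/L\rceil).$$

*Proof.* Let $I$ contain each index independently with probability $1/2$. Split $\sum_i\sigma_iw_{ik}z_{ij}=P_{kj}+Q_{kj}$ into the sums over $I$ and its complement. Let $k(j)$ be the first index maximizing $|P_{kj}|$, and put $\Delta_j=\max_k|P_{kj}-Q_{kj}|$. Then

$$\max_k|P_{kj}+Q_{kj}|\le2|P_{k(j)j}|+\Delta_j\le2|Q_{k(j)j}|+3\Delta_j.$$

The left side does not depend on $I$. For fixed $\boldsymbol\sigma$, the random split supplies fresh uniform signs in $P_{kj}-Q_{kj}$, so Lemma III.1 gives $\mathbb E_I\Delta_j\le\lambda_j$. We average over $I$ in each coordinate *before* taking the norm. By Jensen's inequality, the quantity to be bounded is at most

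$$2\,\mathbb E\big\|(Q_{k(j)j})_j\big\|+3\|\boldsymbol\lambda\|.$$

Given $I$ and $(\sigma_i)_{i\in I}$, the indices $k(j)$ are fixed. The vector $(Q_{k(j)j})_j$ is then a Rademacher sum of the vectors $(w_{ik(j)}z_{ij})_j$, $i\notin I$, which lie in the unit ball. Its expected norm is at most $N\rho_1(N)$. Since $2+6\sqrt2<10.5$, the lemma follows. □

**Theorem III.4.** *For every absolute norm and all $K,N$,*

$$\rho_K(N)\le30K\,\rho_1(\lceil KN/L\rceil).$$

*In particular, $\mu_K\le900KL$.*

*Proof.* Take a Hadamard matrix whose order $m$ is a power of two with $K\le m<2K$. Let $\mathbf w_1,\dots,\mathbf w_m\in\{\pm1\}^K$ be its rows, restricted to the first $K$ columns. For $\mathbf u\in\mathbb R^K$,

$$\|\mathbf u\|_1^2\le m\|\mathbf u\|_2^2=\sum_l(\mathbf w_l'\mathbf u)^2.$$

Thus (3) applies to $h_i(\mathbf A)=\sum_k\phi_{ik}(\mathbf a_k'\mathbf z_i)$ and $f_{il}(\mathbf A)=\mathbf w_l'\mathbf A\mathbf z_i$. For any vectors $\mathbf g_k$ we have $\sum_k\mathbf g_k'\mathbf a_k\le(\max_k|\mathbf g_k|)'\mathbf v(\mathbf A)$. Hence

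$$\mathbb E\sup_{\mathbf A\in\mathcal A}\sum_i\sigma_ih_i(\mathbf A)\le\sqrt2\,\mathbb E\Big\|\max_k\Big|\sum_{i,l}\sigma_{il}w_{lk}\mathbf z_i\Big|\Big\|.$$

Apply Lemma III.3 to the $mN$ pairs $(i,l)$, and use $21\sqrt2<30$. □

We now return to regression, with i.i.d. samples and the boundedness assumptions of [1].

**Assumption A.** *$\|(\mathbf x,\mathbf y)\|\le R$ almost surely.*

**Assumption B.** *$\|\tilde{\mathbf B}\|_{\rm col}\le\bar B$.*

**Theorem III.5.** *Under Assumption A, for $0<\delta<1$, with probability at least $1-\delta$ every $\mathbf B$ satisfying Assumption B obeys*

$$\mathbb E\|\mathbf y-\mathbf B'\mathbf x\|_1\le\frac1N\sum_{i=1}^N\|\mathbf y_i-\mathbf B'\mathbf x_i\|_1+\bar BR\left(2\rho_K(N)+\sqrt{\frac{\log(1/\delta)}{2N}}\right).$$

*Proof.* The loss lies in $[0,\bar BR]$, since $\|\tilde{\mathbf B}\mathbf z\|_1\le\mathbf v(\tilde{\mathbf B})'|\mathbf z|$. By symmetrization [16], the largest difference between expected and training loss has mean at most $2\bar BR\rho_K(N)$. McDiarmid's inequality gives the last term. □

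*Remark 3.1:* The bound is uniform, so it covers any solution of (1) that satisfies Assumption B, even if $\epsilon$ is chosen from the data. The proof also shows that minimizing the training loss subject to Assumption B has expected excess loss at most $2\bar BR\rho_K(N)$.

## IV. WORST-CASE INSTANCES

In this section we show that the preceding bounds are essentially sharp. We say that matrices $\mathbf A^{\mathbf s}$, $\mathbf s\in\{\pm1\}^D$, *shatter* points $\mathbf z_1,\dots,\mathbf z_D$ of the unit ball if $\|\mathbf A^{\mathbf s}\mathbf z_l\|_1=(1+s_l)/2$ for all $\mathbf s$ and $l$.

Such a family has worst-case Rademacher complexity at least

$$\tfrac14\min\{1,\sqrt{D/N}\}.\tag{7}$$

For $N\le D$, taking $N$ of the points gives complexity $1/2$. For $N>D$, repeat each point $n=\lfloor N/D\rfloor$ times and pad with zeros. By (4), the complexity is at least $(D/2N)\sqrt{n/2}$, which implies (7).

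### A. The Euclidean Norm

**Theorem IV.1.** *For the Euclidean norm and $2\le K\le d$,*

$$\rho_K(N)\ge\tfrac14\min\{1,\sqrt{\lfloor\log_2K\rfloor/N}\},$$

*so $\mu_K=\Theta(\log K)$. Moreover, let $p=K\ge64$ and $R=\bar B=\sqrt{2K}$. For every estimator, linear or not, there is a distribution satisfying Assumption A under which its expected loss exceeds that of some $\mathbf B$ satisfying Assumption B by at least*

$$\frac{\bar BR}{64}\min\{1,\sqrt{\log K/N}\}.$$

*Proof.* Let $D=\lfloor\log_2K\rfloor$, and index $2^D$ coordinates and $2^D$ rows by $\mathbf u\in\{\pm1\}^D$. Set $z_l(\mathbf u)=2^{-D/2}u_l$, and let row $\mathbf u$ of $\mathbf A^{\mathbf s}$ be $2^{-D/2}(\mathbf e_{\mathbf u}+\mathbf e_{\mathbf u\circ\mathbf s})/2$. All other entries are zero. These matrices have column matrix norm one and shatter the $\mathbf z_l$. The first claim follows from (7), Corollary II.2 and $C_1=1$.

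For the second claim, let $\mathbf x$ be uniform on $\{\pm1\}^K$ and $y_k=\eta_kx_{\pi(k)}$. Here $\pi$ is a permutation and the $\eta_k$ are independent signs with mean $\alpha\ge0$. The permutation matrix $\mathbf B_\pi$ satisfies Assumption B and has loss $K(1-\alpha)$. Clipping a predictor $f$ to $[-1,1]^K$ does not increase its loss, and after clipping its excess loss is exactly $\alpha\,\mathbb E\|f(\mathbf x)-\mathbf B_\pi'\mathbf x\|_1$. In this $L_1$ metric, the distance between two permutation predictors is their Hamming distance.

At most $2^K\lfloor K/2\rfloor!$ permutations lie within distance $K/2$ of a given one. Greedy selection therefore gives a $K/2$-separated set $\Pi$ with

$$\log|\Pi|\ge(K/2)\log(K/8)\ge(K/4)\log K.$$

One observation has Kullback–Leibler divergence at most $K\alpha^2$ from the uniform law. Take $\alpha^2=\min\{1,\log K/(16N)\}$ and $\pi$ uniform on $\Pi$. By Fano's inequality, any guess of $\pi$ is wrong with probability at least $1/2$. If the element of $\Pi$ nearest to $f$ is wrong, then $f$ is at distance at least $K/4$ from the true predictor. The expected excess loss is thus at least $\alpha K/8$. □

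*Remark 4.1:* The solution of (1) itself violates Theorem III.3 of [1]. Take $\alpha=0$ above, fix $N$ and $\epsilon>0$, and let $K\to\infty$. Each predictor and each response displays a sign pattern in $\{\pm1\}^N$ on the sample. With probability tending to one, every pattern is displayed by at least one predictor, and by at most twice as many responses as predictors.

Fit each response by the average of the predictors that share its pattern. This fit has zero training loss and $\|\tilde{\mathbf B}\|_{\rm col}\le\sqrt{5K}$. Every minimizer of (1) therefore satisfies Assumption B with $\bar B=\sqrt{5K}$ and has training loss at most $\epsilon\sqrt{5K}$. Its expected loss is at least $K=\bar BR/\sqrt{10}$, because $\mathbf y$ is independent of $\mathbf x$. So the gap is not $O(\bar BR/\sqrt N)$.

*Remark 4.2:* The logarithmic rate is a benefit of relaxing. The exact growth rate of the loss is $\sup_{\|\mathbf z\|_2\le1}\|\mathbf A\mathbf z\|_1$, for which the column matrix norm is only an upper bound. Adapting the counterexample in [4], let $\mathbf H$ be a Hadamard matrix of order $K$. The matrices $\mathbf H\,\mathrm{diag}(\mathbf 1+\mathbf s)/(2K)$ have growth rate at most one and shatter $\mathbf e_1,\dots,\mathbf e_K$. By (7), the unit ball of the exact growth rate has multiplier $\Omega(K)$.

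### B. An Absolute Norm with a Linear Multiplier

We next construct a norm whose dual ball contains the weights needed to shatter $K^2$ points with $K$ responses. The information is stored in random pairs of coordinates, so that a single response cannot exploit it.

1) Index $d=K2^K$ coordinates by pairs $(b,\mathbf u)$, with $b\in\{1,\dots,K\}$ and $\mathbf u\in\{\pm1\}^K$.
2) For each $\mathbf s=(\mathbf s_1,\dots,\mathbf s_K)\in(\{\pm1\}^K)^K$ and all $b,k\le K$, draw $\mathbf u_{\mathbf sbk}\in\{\pm1\}^K$ independently and uniformly.
3) Let $\mathbf A^{\mathbf s}$ have rows
$$\mathbf a_k^{\mathbf s}=\frac1{2K}\sum_b\big(\mathbf e_{(b,\mathbf u_{\mathbf sbk})}+\mathbf e_{(b,\mathbf u_{\mathbf sbk}\circ\mathbf s_b)}\big),$$
and put $\mathbf v^{\mathbf s}=\mathbf v(\mathbf A^{\mathbf s})$. This vector has mass one in each block $b$.
4) Define the absolute norm
$$\|\mathbf z\|=\max\Big\{\|\mathbf z\|_\flat,\ \max_{\mathbf s}(\mathbf v^{\mathbf s})'|\mathbf z|\Big\},\qquad\|\mathbf z\|_\flat^2=\sum_b\max_{\mathbf u}z(b,\mathbf u)^2.$$

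**Theorem IV.2.** *For every $K\ge2$, some outcome of this construction satisfies, for all $N$,*

$$\rho_1(N)\le16\sqrt{K/N},\qquad\rho_K(N)\ge\tfrac14\min\{1,K/\sqrt N\}.$$

*In particular, $\mu_K\ge K/4096$.*

*Proof.* For every outcome, $\|\mathbf v^{\mathbf s}\|_*\le1$, so $\mathbf A^{\mathbf s}\in\mathcal A$. Let $\mathbf z_{bl}$ equal $u_l$ at $(b,\mathbf u)$ and vanish outside block $b$. Then $\|\mathbf z_{bl}\|=1$ and $|(\mathbf a_k^{\mathbf s})'\mathbf z_{bl}|=(1+s_{bl})/(2K)$. These $K^2$ points are shattered, and (7) gives the lower bound.

For the upper bound, let $g_i$ be independent standard Gaussians. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. It therefore suffices to find an outcome for which

$$\mathbb E_g\Big\|\sum_ig_i\mathbf z_i\Big\|\le12.5\sqrt K\qquad\text{whenever }\sum_i\|\mathbf z_i\|^2\le1.\tag{8}$$

*Step 1: reduction to a finite family.* The left side of (8) depends only on $\sum_i\mathbf z_i\mathbf z_i'$, which lies in the convex hull of $\{\mathbf z\mathbf z':\|\mathbf z\|\le1\}$. As in [17], Carathéodory's theorem lets us assume that there are $d^2$ vectors.

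Round their entries toward zero to multiples of $d^{-3}$. No norm increases. Since $\|\cdot\|\le K\|\cdot\|_\infty$, the left side of (8) changes by at most $K/d\le1$. The rounded tuple belongs to the set $\mathcal N$ of grid tuples with $\sum_i\|\mathbf z_i\|_\flat^2\le1$. This set does not depend on the random construction. As $d\ge8$, we have $|\mathcal N|\le(2d^3+1)^{d^3}\le e^{d^4}$.

*Step 2: choice of the outcome.* Fix a tuple in $\mathcal N$. For the rest of the proof write $\mathbf G=\sum_ig_i\mathbf z_i$, $X_{\mathbf s}=(\mathbf v^{\mathbf s})'|\mathbf G|$, $\theta=K^{3/2}$, and

$$\Lambda=K\sum_b\log\Big(2^{-K}\sum_{\mathbf u}e^{\theta|G(b,\mathbf u)|/K}\Big).$$

For fixed $g$, the variable $X_{\mathbf s}$ is a sum of $K^2$ independent terms, one for each $(b,k)$. Both $\mathbf u_{\mathbf sbk}$ and $\mathbf u_{\mathbf sbk}\circ\mathbf s_b$ are uniform. Applying Cauchy–Schwarz to each term shows that the mean of $e^{\theta X_{\mathbf s}}$ over the construction is at most $e^\Lambda$.

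Call $\mathbf s$ *exceptional* for the tuple if $\mathbb E_ge^{\theta X_{\mathbf s}-\Lambda}>e^{2K^2}$. By Markov's inequality this has probability at most $e^{-2K^2}$, and these events are independent across $\mathbf s$. The probability of at least $d^4$ exceptional indices is at most

$$\big(2^{K^2}e^{-2K^2}\big)^{d^4}\le e^{-K^2d^4}.$$

By a union bound, there is an outcome in which every tuple of $\mathcal N$ has fewer than $d^4$ exceptional indices. Fix this outcome.

*Step 3: the estimate.* Consider a tuple in $\mathcal N$ with $\sum_i\|\mathbf z_i\|^2\le1$. Put $\beta_b^2=\sum_i\max_{\mathbf u}z_i(b,\mathbf u)^2$. Then $\sum_b\beta_b^2\le1$ and $\sum_b\beta_b\le\sqrt K$. Each $G(b,\mathbf u)$ is a centered Gaussian with variance at most $\beta_b^2$, so $\mathbb E_ge^{t|G(b,\mathbf u)|}\le e^{t\beta_b+t^2\beta_b^2/2}$ for $t\ge0$. By Jensen's inequality,

$$\mathbb E_g\Lambda\le\theta\sqrt K+\frac{\theta^2}{2K}=1.5K^2.$$

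A second application of Jensen's inequality gives

$$\mathbb E_g\max_{\mathbf s\text{ not exceptional}}X_{\mathbf s}\le\frac{\mathbb E_g\Lambda+\log(2^{K^2}e^{2K^2})}\theta\le4.5\sqrt K,$$

where an empty maximum is zero.

Every $X_{\mathbf s}$ has mean at most $\sum_b\beta_b\le\sqrt K$. It is also a 1-Lipschitz function of $g$, because $\|\mathbf v^{\mathbf s}\|_*\le1$ and $\sum_i\|\mathbf z_i\|^2\le1$. Gaussian concentration gives

$$\mathbb E_g\max_{\mathbf s\text{ exceptional}}X_{\mathbf s}\le\sqrt K+\sqrt{8\log d}\le5\sqrt K.$$

Finally, $\mathbb E_ge^{G(b,\mathbf u)^2/(4\beta_b^2)}\le\sqrt2$ whenever $\beta_b>0$. Therefore

$$\mathbb E_g\max_{\mathbf u}G(b,\mathbf u)^2\le4\beta_b^2\log(2^K\sqrt2)\le4K\beta_b^2,$$

and $\mathbb E_g\|\mathbf G\|_\flat\le2\sqrt K$. The three estimates sum to $11.5\sqrt K$. Adding the rounding error proves (8). □

**Corollary IV.3.** *For $2\le K\le d$, the supremum over all absolute norms on $\mathbb R^d$ satisfies*

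$$c\min\{K,\log d\}\le\sup\mu_K\le C\min\{K\log K,\log d\}.$$

*Proof.* The upper bound combines Corollary II.2 and Theorem III.4. For $d<8$ the lower bound follows from $\mu_K\ge1$.

Otherwise, apply Theorem IV.2 with the largest $K_0\le K$ such that $K_02^{K_0}\le d$. Extend the norm to $\mathbb R^d$ by taking its maximum with the Euclidean norm of the remaining coordinates. Then $C_1\le16\sqrt{K_0}+1$ and $C_K\ge K_0/4$, while $K_0\ge c\min\{K,\log d\}$. □

*Remark 4.3:* The shattering examples also apply to matrices of the form $(-\mathbf B',\mathbf I_K)$. Place the example on the predictors, set $\mathbf y=\mathbf0$, and take $\mathbf B'=\sqrt K\mathbf A^{\mathbf s}$. Use the norm $\max\{\|\mathbf x\|,\|\mathbf y\|_2\}$ for Theorem IV.2, and keep the Euclidean norm for Theorem IV.1. Assumption B then holds with $\bar B=2\sqrt K$, so only a factor two is lost.

## V. CONCLUSIONS

We quantified the sample cost of multiple responses under the column matrix norm. The multiplier is $O(\log K)$ for every submodular transport norm, and the resulting Euclidean rate is minimax optimal. Sign invariance of the norm alone does not give this conclusion: the worst multiplier grows as $\log d$ until it reaches order $K$.

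Two points remain open. When $d$ is superexponential in $K$, our bounds on the multiplier differ by up to a factor $\log K$. Also, Theorem IV.2 concerns uniform convergence, and we have not determined whether some particular estimator needs fewer samples under that norm.
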